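# A Sharp Boundary for the Optimality of Control-Limit Policies in a Pest-Control Problem with Partial Catastrophes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pest population with immigration rate $\nu$ and emigration rate $\mu$ is controlled through partial catastrophes of binomial or mixed binomial type. The damage rate is a nondecreasing, unbounded function of the population size with at most polynomial growth. We prove that some control-limit policy is average-cost optimal among stationary policies for every such damage rate if and only if $\nu\le\mu$. If $\nu>\mu$, every on-off policy that is idle below an explicit level and active in all sufficiently large states is the unique optimal stationary policy for some damage rate. For a fixed catastrophe law this level is of order $\nu/(\nu-\mu)$, and the order cannot be improved.

## 1. Introduction

The analysis of a Markov decision process under the long-run average-cost criterion rests on the optimality equation. On a denumerable state space a solution is commonly obtained as a limit of discounted problems; see Puterman [1] and Sennott [2]. Alternatively, a solution may be exhibited and then shown to yield an optimal policy, as in the theory of Bather [3].

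A control-limit policy takes the controlling action exactly when the state is at or above a critical level. Its optimality is usually proved by successive approximations, so that the average-cost problem inherits the property from the discounted one. Some monotonicity results, however, are proved directly for the average cost. Stidham and Weber [4] and George and Harrison [5] obtained monotone optimal service rates for single-server queues whose holding costs are nondecreasing but need not be convex. In those models the control removes one customer at a time.

At the other extreme, a total catastrophe removes a whole population. Control-limit policies were shown to be optimal under total catastrophes by Kyriakidis and Abakuks [6] for an immigration-birth process and by Economou [7] for a compound immigration process. The works closest to ours are two papers of Kyriakidis on the simple immigration-emigration process. In [8], a control-limit policy is proved optimal for arbitrary migration rates and for every nondecreasing, unbounded damage rate of at most polynomial growth. In [9], the optimality equation is solved explicitly for the symmetrical process with linear damage. Symmetry is needed there only to make the formulas tractable.

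We ask how far the control-limit property of [8, 9] extends when a catastrophe leaves survivors. We let the pests survive independently with a common probability, which may be random. This covers the binomial and uniform catastrophes of Brockwell, Gani and Resnick [10]; for uncontrolled processes of this kind see also [11, 12]. For the damage rates of [8], the symmetrical process turns out to be the exact boundary.

1. If $\nu\le\mu$, a control-limit policy is optimal, with no convexity or concavity assumption (Proposition 3.2).
2. If $\nu>\mu$ and the catastrophes are partial, there is an explicit $N$ with the following property. Every set of integers $i\ge N$ that contains all large integers is, for some damage rate, the set on which the unique optimal stationary policy acts (Proposition 4.2). Without emigration one may take $N=1$.
3. If $\nu>\mu$, some optimal policy is nevertheless monotone on the states $i\le\nu/(\nu-\mu)$. For suitable binomial catastrophes and damage rates, monotonicity fails at the very next state (Propositions 3.3 and 4.6).

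The first result shares with [4, 5] the idea of working directly with the average-cost problem, but it must handle downward jumps of any size. The examples follow the inverse approach to optimal control associated with Kalman [13]: the relative values are chosen first, and the cost is read off from the optimality equation. The difficulty is to make this cost increasing.

Section 2 describes the model and its optimality equation. Section 3 contains the positive results and Section 4 the constructions. A small example is computed in Section 5. Section 6 shows that the first result is false under discounting, and Section 7 concludes.

## 2. The Model

Pests enter a habitat one at a time at rate $\nu>0$. While the habitat is occupied, they leave one at a time at total rate $\mu\ge0$. A population of size $i$ causes damage at rate $c_i$. As in [8], we call $\{c_i\}$ a *damage function* if it is nonnegative and nondecreasing, tends to infinity, and is $O(i^q)$ for some integer $q\ge1$.

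Catastrophes can be introduced at any rate $u\in[0,1]$, at a cost of $ku$ per unit time, where $k>0$. At each catastrophe a survival probability $\xi$ is drawn afresh from a fixed distribution on $[0,1]$ with $\Pr(\xi<1)>0$. Given $\xi$, let $\zeta_1,\zeta_2,\dots$ be independent indicators with mean $\xi$. The catastrophe reduces a population of size $i$ to
$$Y_i=\zeta_1+\dots+\zeta_i .$$
We write $m_j=E\xi^j$, so that $m_j<1$ for $j\ge1$.

The catastrophes are called *partial* if $\Pr(0<\xi<1)>0$. They are *binomial* if $\xi$ is a constant $p\in(0,1)$. They are *uniform* if $\xi$ is uniformly distributed, in which case $Y_i$ is uniform on $\{0,\dots,i\}$. The model of [9] is the case $\xi=0$, $\nu=\mu$, $c_i=i$.

A stationary policy is a sequence $u_i\in[0,1]$ with $u_0=0$. It produces the following transitions, where rates leading to the same state are added:
$$
\begin{array}{lll}
\text{Transition}&\text{Rate}&\\
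i\to i+1,&\nu&(i\ge0),\\
i\to i-1,&\mu&(i\ge1),\\
i\to j,&u_i\Pr(Y_i=j)&(0\le j<i).
\end{array}\tag{2.1}
$$
Its average cost is the upper limit, as $t\to\infty$, of $t^{-1}$ times the expected cost in $[0,t]$. A policy is *optimal* if it minimizes this quantity among stationary policies for every initial state. For an integer $x\ge1$, the control-limit policy $P_x$ has $u_i=0$ for $i<x$ and $u_i=1$ for $i\ge x$.

We write the terms of a sequence $v$ as $v_i$ or $v(i)$. Put $\nabla v_0=0$, $\nabla v_i=v_i-v_{i-1}$ for $i\ge1$, and
$$(Lv)_i=\nu\nabla v_{i+1}-\mu\nabla v_i,\qquad (Kv)_i=E\,v(Y_i).$$
The optimality equation is
$$g=\min_{0\le u\le1}\big\{c_i+ku+(Lh)_i+u[(Kh)_i-h_i]\big\},\qquad i\ge0 .$$
With $D_i^+=\max(D_i,0)$, it reads
$$(Lh)_i=g-c_i+D_i^+,\qquad\text{where}\quad D_i=h_i-(Kh)_i-k. \tag{2.2}$$
Thus $D_i$ is the net gain from a catastrophe in state $i$, and $D_0=-k$. The policy *associated with* $h$ has $u_i=1$ if $D_i>0$ and $u_i=0$ otherwise.

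The next two lemmas use standard arguments, which we include for completeness.

**Lemma 2.1.** *For every damage function, (2.2) has a solution in which $h$ is nondecreasing, $h_0=0$, and $g$ is the minimum average cost. The associated policy is optimal. Moreover, $D_i\ge-k$ for all $i$, and $D_i>0$ for all large $i$.*

*Proof.* For a discount rate $\alpha>0$ define
$$(T_\alpha v)_i=\frac{c_i+\nu v_{i+1}+\mu v_{(i-1)^+}+\min\{v_i,\;k+(Kv)_i\}}{\alpha+\nu+\mu+1}. \tag{2.3}$$
Since the costs are nonnegative, the iterates $T_\alpha^n0$ increase to the minimum discounted cost $V^\alpha$, and $V^\alpha=T_\alpha V^\alpha$ (see [2, Chapter 4], applied after uniformization). The operator $T_\alpha$ preserves nondecreasing sequences, so $V^\alpha$ is nondecreasing.

Let $w_i=i^q$. Then $(Kw)_i\le m_1i^q$ and $(Lw)_i=O(i^{q-1})$. Hence there are positive constants $C_1,C_2$ with
$$c_i+k+C_1(Lw+Kw-w)_i\le C_2,\qquad i\ge0 .$$
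The sequence $v=C_1w+C_2/\alpha$ then satisfies $T_\alpha v\le v$. It follows that $V^\alpha\le v$, and so
$$0\le\alpha V_0^\alpha\le C_2. \tag{2.4}$$
Put $h^\alpha=V^\alpha-V^\alpha_0$. The fixed-point equation becomes
$$(Lh^\alpha)_i=\alpha V_0^\alpha+\alpha h_i^\alpha-c_i+\big[h_i^\alpha-(Kh^\alpha)_i-k\big]^+ .$$
For $\alpha\le1$ this gives $0\le\nu\nabla h^\alpha_{i+1}\le C_2+(\mu+2)h_i^\alpha$. By induction, each $h_i^\alpha$ is bounded in $\alpha\le 1$. Along a sequence $\alpha\to0$ we therefore have $\alpha V_i^\alpha\to g\ge0$ and $h_i^\alpha\to h_i$ for all $i$. All sums involved are finite, so the limit solves (2.2).

If $C(t)$ is the expected cost of a policy in $[0,t]$ from state $i$, then
$$\alpha V_i^\alpha\le\alpha^2\int_0^\infty e^{-\alpha t}C(t)\,dt .$$
Hence $g\le\limsup C(t)/t$. For the associated policy, apply Dynkin's formula to $h$ up to the earlier of $t$ and the first visit to a state $n>i$. Since $h\ge0$, the expected cost up to that time is at most $gt+h_i$. Letting $n\to\infty$ gives $C(t)\le gt+h_i$, so the policy is optimal.

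Finally, $h_i-(Kh)_i\ge(1-m_1)\nabla h_i\ge0$, so $D_i\ge-k$. If $D_i\le0$, this inequality and (2.2) give
$$c_i-g\le\mu\nabla h_i\le\frac{\mu k}{1-m_1},$$
which is possible for only finitely many $i$. $\square$

**Lemma 2.2.** *Let $c$ be a damage function with $\liminf c_i/i>0$. Suppose that $(g,h)$ solves (2.2), that $h$ is bounded below and is $O(i)$, and that $D_i\ne0$ for all $i$. Then the associated policy is the unique optimal stationary policy, and its average cost is $g$.*

*Proof.* The associated policy has finite average cost, by Dynkin's formula as above.

Let $u$ be any stationary policy with finite average cost $g_u$. Its chain is irreducible. This is clear if $\mu>0$. If $\mu=0$, then $u_i>0$ for infinitely many $i$, since otherwise the population tends to infinity, and from each such state the chain can jump to $0$.

Since $\liminf c_i/i>0$ and $g_u<\infty$, the chain is positive recurrent and its equilibrium distribution $\pi$ has finite mean. The rates are bounded and $h_i=O(i)$, so the generator applied to $h$ has mean zero under $\pi$. Averaging (2.2) therefore gives
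$$g_u=g+\sum_{i\ge1}\pi_i\,(D_i^+-u_iD_i). \tag{2.5}$$
Every term of the sum is nonnegative, and all of them vanish exactly for the associated policy. $\square$

## 3. Optimality of a Control-Limit Policy

In this section $(g,h)$ is the solution given by Lemma 2.1. We first record how a catastrophe acts on differences. Put $W_i=\zeta_1Y_i$ for $i\ge1$. Since $Y_i-\zeta_1$ has the same distribution as $Y_{i-1}$, every sequence $v$ satisfies
$$\nabla(Kv)_i=E[\zeta_1\nabla v(Y_i)]=E\,\nabla v(W_i),\qquad i\ge1. \tag{3.1}$$
Note that $0\le W_i\le i$ and that $W_{i+1}-W_i=\zeta_1\zeta_{i+1}$ is $0$ or $1$.

Write $a_i=\nabla h_i\ge0$, $b_i=\nabla D_i$ and $f_i=g-c_i+D_i^+$. By (2.2) and (3.1),
$$\nu a_{i+1}=\mu a_i+f_i\quad(i\ge0),\qquad b_i=a_i-E\,a(W_i)\quad(i\ge1). \tag{3.2}$$

Call a state $n\ge1$ a *descent* if $D_n\le0$ and $b_n<0$. If the associated policy acts at $n-1$ and is idle at $n$, then $n$ is a descent. At a descent $f_n=g-c_n$, so the monotonicity of $c$ gives
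$$f_j\ge f_n,\qquad 0\le j\le n. \tag{3.3}$$
Let $I=W_{n+1}-W_n$. Separating the cases $I=1$ and $I=0$ in (3.2), and then using (3.3), we find that at a descent
$$
\begin{aligned}
\nu b_{n+1}-\mu b_n&=f_n-E[I f(W_n)]+(\mu-\nu)E[(1-I)a(W_n)]\\
&\le E\big[(1-I)\{f_n+(\mu-\nu)a(W_n)\}\big].
\end{aligned}\tag{3.4}
$$

**Lemma 3.1.** *If $\nu\le\mu$, there is no descent.*

*Proof.* Suppose that $n$ is a descent, and put $e_j=f_n+(\mu-\nu)a_j$ for $0\le j\le n$.

We claim that $e_n<0$. Assume instead that $e_n\ge0$. If $j<n$ and $a_{j+1}\le a_n$, then (3.2) and (3.3) give
$$\mu a_j=\nu a_{j+1}-f_j\le\nu a_n-f_n\le\mu a_n .$$
By backward induction, $a_j\le a_n$ for all $j\le n$. Hence $b_n\ge0$, a contradiction.

Next, for $j<n$,
$$\mu e_j=\mu f_n+(\mu-\nu)(\nu a_{j+1}-f_j)\le\mu f_n+(\mu-\nu)(\nu a_{j+1}-f_n)=\nu e_{j+1}.$$
Thus $e_j<0$ for all $j\le n$. Inequality (3.4) now yields
$$b_{n+1}\le(\mu/\nu)\,b_n\le b_n<0 .$$
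Consequently $n+1$ is also a descent. Repeating the argument, we get $b_i\le b_n<0$ for all $i\ge n$. Then $D_i\to-\infty$, which contradicts $D_i\ge-k$. $\square$

If there is no descent, then $D_{n-1}>0$ implies $D_n>0$. Together with Lemma 2.1 this proves the following.

**Proposition 3.2.** *If $\nu\le\mu$, then for every distribution of $\xi$ with $\Pr(\xi<1)>0$, every $k>0$ and every damage function, some control-limit policy $P_x$ is optimal.*

Part of this structure persists when immigration is the faster process.

**Proposition 3.3.** *Let $\nu>\mu$, and let $g$ be the minimum average cost for a given damage function. There is an optimal policy with values in $\{0,1\}$ such that $u_{n-1}\le u_n$ whenever $1\le n\le\nu/(\nu-\mu)$ or $c_n>g$.*

*Proof.* We show that no such $n$ is a descent.

Suppose first that $n$ is a descent with $c_n>g$, that is, with $f_n<0$. Since $a\ge0$ and $EI=m_2$, (3.4) gives
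$$\nu b_{n+1}\le(1-m_2)f_n<0 .$$
So $n+1$ is a descent, and $f_{n+1}\le f_n$. By induction $\nu b_i\le(1-m_2)f_n$ for all $i>n$, which again contradicts $D_i\ge-k$.

Suppose now that $n\le\nu/(\nu-\mu)$ is a descent. By the first part, $f_n\ge0$. Hence $\nu a_{j+1}\ge\mu a_j$ for $j<n$, by (3.2) and (3.3). For these $j$ we also have $(j+1)\mu\ge j\nu$. Thus $ja_j$ is nondecreasing on $0\le j\le n$. The $\zeta_j$ are exchangeable, so
$$nE\,a(W_n)=nE[\zeta_1a(Y_n)]=E[Y_na(Y_n)]\le na_n .$$
This means that $b_n\ge0$, a contradiction. $\square$

*Remark 3.4.* Proposition 3.2 also holds if a catastrophe removes a random number $Z\ge1$ of pests, with a fixed distribution, so that $Y_i=(i-Z)^+$. Indeed, $\nabla(Kv)_i=E\,\nabla v(W_i)$ with $W_i=(i-Z)^+$. Lemma 3.1 uses only this identity, $0\le W_i\le i$, and $W_{i+1}-W_i\in\{0,1\}$. In Lemma 2.1 one takes $w_i=i^{q+1}$, uses $(Kw)_i\le w_{i-1}$ for $i\ge1$ together with $\nu\le\mu$, and replaces $1-m_1$ by $1$.

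## 4. Construction of Prescribed Optimal Policies

Throughout this section $\nu>\mu$ and the catastrophes are partial, except in Proposition 4.3. We first construct a strictly increasing cost sequence and a solution of (2.2) in which the two actions are tied in all large states. We then break the ties in any way we choose.

Let
$$r=\frac\mu\nu,\qquad s=\frac{1+r}2,\qquad \delta=\frac{1-s}{s}=\frac{\nu-\mu}{\nu+\mu},$$
and define
$$N=\min\Big\{n\ge1:\ E\big[\xi^2\{1+\delta(1-\xi)\}^{n-1}\big]\ge3\Big\}. \tag{4.1}$$
The expectation is nondecreasing in $n$, equals $m_2<1$ at $n=1$, and tends to infinity because $\Pr(0<\xi<1)>0$. Thus $2\le N<\infty$.

For a sequence $v$, put $d_i=2v_i-v_{i-1}-v_{i+1}$, $i\ge1$. Taking differences in (3.1) gives
$$2(Kv)_i-(Kv)_{i-1}-(Kv)_{i+1}=(Md)_i,\qquad (Md)_i:=E\big[\xi^2d(1+Y_{i-1})\big]. \tag{4.2}$$
Here $M$ is a nonnegative lower triangular matrix on $\{1,2,\dots\}$ with row sums $m_2<1$. Hence, for bounded $\beta$, the equation $d-Md=\beta$ has the unique solution $d=U\beta$, where $U=\sum_{j\ge0}M^j$.

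**Lemma 4.1.** *Let $\beta_i=(s^{i-1}-s^{N-1})^+$ and $d=U\beta$. Then $d_1>0$ and $d_{i+1}>rd_i\ge0$ for all $i\ge1$.*

*Proof.* Clearly $d\ge\beta\ge0$ and $\beta_1>0$. Put
$$\sigma_i=s^{i-1},\qquad \tau_i=\min(\sigma_i,\sigma_N),\qquad y=U\sigma,\qquad z=U\tau,$$
so that $d=y-z$.

Since $Y_i-Y_{i-1}$ is $0$ or $1$, the matrix $M$ preserves the class of nonincreasing sequences. For the same reason it preserves the class of nonnegative sequences with $v_{i+1}\ge sv_i$ for all $i$. Therefore
$$z_{i+1}\le z_i,\qquad y_{i+1}\ge sy_i>0. \tag{4.3}$$
The binomial generating function gives
$$\frac{(M\sigma)_i}{\sigma_i}=E\big[\xi^2\{1+\delta(1-\xi)\}^{i-1}\big].$$
By (4.1), $(M\sigma)_i\ge3\sigma_i=3\tau_i$ for $i\ge N$. For $i<N$ we have $(M\sigma)_i\ge(M\sigma)_N\ge3\sigma_N=3\tau_i$. Hence $3z\le UM\sigma\le y$. Combining this with (4.3),
$$d_{i+1}-rd_i\ge(s-r)y_i-(1-r)z_i\ge\Big(\frac12-\frac13\Big)(1-r)y_i>0. \qquad\square$$

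Now define
$$B_i=\kappa\sum_{j=1}^{N-1}\beta_j\min(i,j),\qquad\text{where}\quad \kappa=k\Big/\sum_{j=1}^{N-1}j\beta_j .$$
Then
$$0\le B_i\le k\quad(i\ge0),\qquad B_i=k\quad(i\ge N), \tag{4.4}$$
and $2B_i-B_{i-1}-B_{i+1}=\kappa\beta_i$ for $i\ge1$.

Let $\bar h_0=0$, and determine $\bar h_1,\bar h_2,\dots$ recursively from $\bar h-K\bar h=B$. This is possible because the coefficient of $\bar h_i$ in the $i$th equation is $1-m_i>0$. The recursion also shows that $\bar h\ge0$. By (4.2),
$$2\bar h_i-\bar h_{i-1}-\bar h_{i+1}=\kappa d_i,\qquad i\ge1,$$
with $d$ as in Lemma 4.1. Thus $\bar h$ is concave and nonnegative, and so $0\le\nabla\bar h_i\le\bar h_1$.

The sequence $\bar c_i=(L\bar h)_0-(L\bar h)_i$ is therefore bounded. It is strictly increasing, since by Lemma 4.1
$$\bar c_1-\bar c_0=\nu\kappa d_1+\mu\bar h_1>0,\qquad \bar c_{i+1}-\bar c_i=\nu\kappa(d_{i+1}-rd_i)>0\quad(i\ge1). \tag{4.5}$$
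With this cost, $\bar h$ solves (2.2), and by (4.4) the two actions are tied at every $i\ge N$.

Let $A\subseteq\{N,N+1,\dots\}$ contain all integers greater than some integer $R\ge N$. We perturb $\bar h$ so that it selects $A$ and the cost becomes unbounded. Set $\varphi_0=0$ and define $\varphi_1,\dots,\varphi_R$ recursively by
$$\varphi_i-(K\varphi)_i=\begin{cases}1,&i\in A,\\-1,&i\notin A.\end{cases}$$
For $i>R$ let $\varphi_i=i+\max_{j\le R}\varphi_j$. Put $\psi=\varphi-K\varphi$. If $i>R$, then $\varphi_i>\varphi_j$ for all $j<i$, so $\psi_i>0$. Hence $\psi$ is positive on $A$ and equals $-1$ at all other positive integers.

For $\varepsilon>0$ let $h=\bar h+\varepsilon\varphi$. This sequence is bounded below and is $O(i)$. Its net gain is $D=B-k+\varepsilon\psi$, so by (4.4)
$$D_i>0\quad(i\in A),\qquad D_i<0\quad(i\notin A),\qquad D^+=\varepsilon\psi^+. \tag{4.6}$$
Equation (2.2) holds if we define $g=(Lh)_0$ and
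$$c_i=g-(Lh)_i+D_i^+=\bar c_i+\varepsilon(\gamma_i-\gamma_0),\qquad\text{where}\quad\gamma=\psi^+-L\varphi. \tag{4.7}$$

It remains to check that $c$ is a damage function. The sequence $\nabla\varphi$ is bounded and is eventually equal to $1$. On the event $\zeta_1=1$ we have $\xi>0$ almost surely, and so $W_i\to\infty$. On its complement $W_i=0$. By (3.1) and bounded convergence, $\nabla\psi_i\to1-m_1$. Since $L\varphi$ is eventually constant, it follows that
$$\nabla\gamma_i\to1-m_1>0 .$$
Only finitely many increments of $\gamma$ are therefore negative. In view of (4.5), $c$ is strictly increasing when $\varepsilon$ is small enough. Also $c_0=0$ and $c_i/i\to\varepsilon(1-m_1)>0$. Lemma 2.2 and (4.6) now give the following result.

**Proposition 4.2.** *Let $\nu>\mu\ge0$ and $k>0$, let the catastrophes be partial, and let $N$ be given by (4.1). Let $A\subseteq\{N,N+1,\dots\}$ contain all sufficiently large integers. Then there is a strictly increasing damage function, with $c_0=0$ and with $c_i/i$ tending to a positive limit, for which the unique optimal stationary policy has $u_i=1$ on $A$ and $u_i=0$ elsewhere.*

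If the catastrophes are not partial, then $\xi\in\{0,1\}$ almost surely. The sequence $D_i=(1-m_1)h_i-k$ of Lemma 2.1 is then nondecreasing, which recovers the result of [8]. Combining this with Propositions 3.2 and 4.2, we arrive at our main result.

**Proposition 4.3.** *Fix $\nu>0$, $\mu\ge0$, $k>0$ and a distribution of $\xi$ with $\Pr(\xi<1)>0$. Every damage function admits an optimal control-limit policy if and only if $\nu\le\mu$ or $\Pr(0<\xi<1)=0$.*

*Remark 4.4.* Bernoulli's inequality applied to (4.1) gives
$$N\le2+\frac{3}{m_2-m_3}\cdot\frac{\nu+\mu}{\nu-\mu}.$$
Conversely, suppose that Proposition 4.2 holds with a positive integer $N'$ in place of $N$. Choose $A$ with $N'\in A$ and $N'+1\notin A$. Proposition 3.3 then forces $N'+1>\nu/(\nu-\mu)$. For each fixed partial catastrophe law, the smallest possible level is thus of exact order $\nu/(\nu-\mu)$.

*Remark 4.5.* If
$$\frac\mu\nu<\frac{m_2-m_3}{1-m_3}, \tag{4.8}$$
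and in particular if $\mu=0$, Proposition 4.2 holds with $N$ replaced by $1$. Every on-off policy that acts in all large states is then uniquely optimal for some damage function.

To see this, take $B_i=k\min(i,1)$, so that $\kappa=k$ and $\beta=(1,0,0,\dots)$. Let $\Pi_j$ be the product of $j$ independent copies of $\xi$, with $\Pi_0=1$. The matrix $M$ maps the sequence $(1-t)^{i-1}$ to $E[\xi^2(1-\xi t)^{i-1}]$. With the convention $0^0=1$, it follows that
$$d_i=(U\beta)_i=\sum_{j\ge0}E\big[\Pi_j^2(1-\Pi_j)^{i-1}\big]>0 .$$
By the Cauchy–Schwarz inequality, $d_{i+1}/d_i$ is nondecreasing. Since $d_1=1/(1-m_2)$ and $d_2=d_1-1/(1-m_3)$, its first value is the right-hand side of (4.8). So the conclusion of Lemma 4.1 holds, and the rest of the construction is unchanged.

We finally show that the bound $\nu/(\nu-\mu)$ in Proposition 3.3, which does not depend on the law of $\xi$, cannot be increased by a single state.

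**Proposition 4.6.** *Let $\nu>\mu\ge0$ and $k>0$, and let $n$ be the integer part of $\nu/(\nu-\mu)$. For binomial catastrophes with $p$ sufficiently close to $1$, there is a damage function whose unique optimal stationary policy has $u_n=1$ and $u_{n+1}=0$.*

*Proof.* All costs can be multiplied by a positive constant, so it suffices to find an example for one value of $k$.

Since $n\le1/(1-r)<n+1$, we can choose $t\in(r,1)$ with $n<1/(1-t)<n+1$. Let $h_0=0$ and $\nabla h_i=t^{i-1}+\varepsilon$ for $i\ge1$. By (3.1), the sequence $B=h-Kh$ satisfies
$$\nabla B_i=\big[t^{i-1}-p(1-p+pt)^{i-1}\big]+\varepsilon(1-p). \tag{4.9}$$
The bracket vanishes at $p=1$, where its derivative in $p$ is $t^{i-2}\{i(1-t)-1\}$. For $p<1$ close to $1$, it is therefore positive for $1\le i\le n$ and negative for $i=n+1$. Fix such a $p$, and take $\varepsilon>0$ so small that $\nabla B_{n+1}<0$.

As a function of a real variable $i$, the right-hand side of (4.9) is a combination of three distinct exponentials. It has at most two zeros, and its limit is $\varepsilon(1-p)>0$. Hence $B$ increases up to $n$, then decreases, and finally increases to infinity.

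Next, $(Lh)_0=\nu(1+\varepsilon)$ and
$$(Lh)_i=(\nu t-\mu)t^{i-1}+\varepsilon(\nu-\mu),\qquad i\ge1,$$
so $Lh$ is strictly decreasing. Choose $k$, different from every $B_i$, such that
$$\max(B_{n-1},B_{n+1})<k<B_n,\qquad B_n-k<(Lh)_n-(Lh)_{n+1}.$$
The only negative increment of $D^+=(B-k)^+$ is the drop of size $B_n-k$ from $n$ to $n+1$. Thus $c_i=(Lh)_0-(Lh)_i+D_i^+$ is strictly increasing, with $c_0=0$ and $c_i/i\to\varepsilon(1-p)$. Lemma 2.2 applies with $g=(Lh)_0$, and $D_n>0>D_{n+1}$. $\square$

## 5. Numerical Results

The control-limit property can fail with very simple data. Take $\nu=1$, $\mu=0$, $k=9$ and uniform catastrophes, and let
$$c_0=0,\qquad c_i=18\quad(1\le i\le6),\qquad c_i=i+9+\frac{20}{i+1}\quad(i\ge7).$$
Any infestation incurs a fixed loss, and a large one causes further, almost linear, damage.

Put $g=20$, $h_0=0$, $h_1=20$ and $h_i=2i+19$ for $i\ge2$. Since $(Kh)_i=(h_0+\dots+h_i)/(i+1)$, we get $D_1=1$ and $D_i=i-9+20/(i+1)$ for $i\ge2$. Substitution verifies (2.2). By Lemma 2.2, the unique optimal stationary policy acts when there is one pest or at least seven, and is idle in between.

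**Table 1:** The solution of the optimality equation and the optimal policy.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $h_i$ | 0 | 20 | 23 | 25 | 27 | 29 | 31 | 33 | 35 |
| $D_i$ | −9 | 1 | −1/3 | −1 | −1 | −2/3 | −1/7 | 1/2 | 11/9 |
| $u_i$ | 0 | 1 | 0 | 0 | 0 | 0 | 0 | 1 | 1 |

A catastrophe eradicates a single pest with probability one half, which justifies its cost. A moderate population is unlikely to be eradicated, and it pays to wait until the damage starts to grow.

Under $P_x$, equating the flows between $\{0,\dots,i\}$ and its complement gives
$$\frac{\pi_i}{i+1}=\sum_{j>i}\frac{u_j\pi_j}{j+1},\qquad\text{so that}\qquad \pi_i=\frac{(i+1)\,2^{-(i-x+1)^+}}{x(x+1)/2+x+2}.$$
The average cost $g_x$ of $P_x$ now follows exactly from (2.5).

**Table 2:** The excess average cost of the control-limit policies.

| $x$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
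|---|---|---|---|---|---|---|---|---|
| $g_x-20$ | 77/256 | 141/224 | 93/176 | 45/128 | 17/88 | 5/58 | 2/37 | 3/23 |

The sequence $g_x$ has strict local minima at both $x=1$ and $x=7$. Hence the unimodality that locates the best critical level in [9, Proposition 3.1] also fails in this example.

## 6. The Discounted-Cost Problem

The discounted problem entered our argument only through Lemma 2.1. Unlike the result of [8], Proposition 3.2 cannot be obtained by transferring the control-limit property from that problem, because the property is false there even for the symmetrical process.

**Proposition 6.1.** *Let $\nu=\mu$, let the catastrophes be binomial, and let $c$ be a damage function with $c_i=o(\log i)$. For no discount rate $\alpha>0$ does a policy $P_x$ minimize the discounted cost from all initial states. For all sufficiently small $\alpha$, neither does the policy that never acts.*

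*Proof.* For each $\eta>0$ there is a constant $C_\eta$ with $c_j\le C_\eta+\eta\log(1+j)$ for all $j$. The policy that never acts, started at $i$, therefore has expected damage rate at most $C_\eta+\eta\log(1+i)+\eta\nu t$ at time $t$. Hence $V_i^\alpha=o(\log i)$ for fixed $\alpha$.

Suppose that $P_x$ is discount optimal. Then the second term attains the minimum in (2.3), with $v=V^\alpha$, for every $i\ge x$. Since $V^\alpha$ is nondecreasing, this gives
$$V^\alpha\ge k\mathbf 1_{[x,\infty)}+KV^\alpha .$$
Iterating, we obtain
$$V_i^\alpha\ge k\sum_{j\ge0}\Pr\{\mathrm{Bin}(i,p^j)\ge x\}.$$
By Chebyshev's inequality, every term with $ip^j\ge8x$ is at least $1/2$. Therefore $\liminf V_i^\alpha/\log i>0$, a contradiction.

If no action is ever taken, the chain is null recurrent and its expected damage rate tends to infinity. Thus $\alpha$ times its discounted cost from state $0$ tends to infinity as $\alpha\to0$. By (2.4), this policy is not optimal for small $\alpha$. $\square$

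## 7. Discussion

Under total catastrophes, the control-limit property holds for all migration rates and all damage functions. Under partial catastrophes of mixed binomial type, it holds for all damage functions exactly when immigration does not exceed emigration. The symmetrical process of [9] is therefore the last case to which it extends. Beyond that point, monotonicity is guaranteed up to the population size $\nu/(\nu-\mu)$. Above a constant multiple of that size, depending on the catastrophe law, every finite pattern of action and inaction occurs.

These results concern exact optimality. They do not show that the best control-limit policy is much more expensive than the optimal policy, and we have not determined the largest possible ratio of the two costs when $\nu>\mu$.
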